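# A LINDEBERG–FELLER TYPE CRITERION FOR MODERATE DEVIATIONS OF LINEAR COMBINATIONS OF ORDER STATISTICS FROM REGULAR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

We study linear combinations of order statistics with arbitrary real coefficients. The parent distribution satisfies a second order regularity condition, which allows bounded support, light tails and heavy tails. If the extreme ranks carry a negligible part of the variance, the Gaussian moderate deviation principle is equivalent to two deterministic conditions. For a class of parents that includes the uniform, exponential and Student laws, this negligibility is itself necessary. For log-concave parents we also prove a Cramér type estimate with absolute constants. Applications give exact moderate deviation ranges for lightly and intermediately trimmed means under polynomial tails, and for the Gini mean difference under heavy Weibull type tails.

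*Keywords:* L-statistics, moderate deviation principle, necessary and sufficient conditions, trimmed mean, Gini mean difference

*Classification:* 62G30, 60F10

## 1. INTRODUCTION

Let $X_{n,1}\le\dots\le X_{n,n}$ be an ordered i.i.d. sample from a distribution function $F$. An L-statistic is a sum $\sum_i c_{n,i}h(X_{n,i})$. With $G=h\circ F^{-1}$, it has the law of

$$T_n=\sum_{i=1}^n c_{n,i}G(U_{n,i}),$$

where the $U_{n,i}$ are uniform order statistics. Put $N=n+1$ and $p_i=i/N$. The usual centering and scale are

$$\mu_n=\sum_i c_{n,i}G(p_i),\qquad \sigma_n^2=\frac1N\sum_{i,j}c_{n,i}c_{n,j}G'(p_i)G'(p_j)(p_i\wedge p_j-p_ip_j).$$

Throughout, the coefficients are not all zero, $b_n\to\infty$ and $b_n=o(\sqrt n)$. We ask when the moderate deviation principle

$$\lim_{n\to\infty}\frac1{b_n^2}\log\mathbb P\big(|T_n-\mu_n|>rb_n\sigma_n\big)=-\frac{r^2}2\quad\text{for all }r>0 \tag{1.1}$$

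holds.

The closest earlier results are the following. *Central limit theorem:* Chernoff et al. [9] approximated $T_n$ by a weighted sum of exponential variables. Necessary and sufficient conditions for asymptotic normality were found by Hecker [13] for the uniform parent, and by Mason and Shorack [15] for coefficients generated by a regular score function. *Cramér type deviations:* Smooth score functions are treated in [1, 3, 22], and trimmed statistics in [8, 11, 12, 18]. Belomestny et al. [2] gave Gaussian type bounds for Dirichlet weighted sums, to which the uniform case is closely related. *Moderate deviation principle:* For the sample mean, a necessary and sufficient condition is due to Ledoux [14]. Gao and Zhao [10] gave sufficient conditions for L-statistics with a fixed score function. Miao and Ma [16, Theorem 3.1] allowed general coefficients, but only the uniform parent. They proved (1.1) when $n\sigma_n^2$ has a positive finite limit and the centered tail sums of the coefficients are uniformly $o(\sqrt n/b_n)$. A version for bounded tail sums appears in [17, Appendix A.14].

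We extend the theorem of Miao and Ma to all regular parents (Definition 2.1) and prove a converse. No smoothness, sign or trimming condition is imposed on the coefficients, and $\sigma_n$ may be of any order. Theorem 3.1 characterizes (1.1) under a Feller type negligibility condition. Under an additional tail assumption, it shows that this condition is necessary too. Theorem 3.2 estimates the relative error of the normal approximation for log-concave parents, and Theorem 3.3 gives the criterion in its simplest form for the uniform parent. Results for smooth scores need less regularity of $F$, so they are not contained in ours.

The exponential representation is Rényi's [19], and its use for L-statistics follows [4, 8, 9]. The new ingredients are a remainder bound that involves only partial sums of the coefficients, and a two-sided estimate for the extreme ranks. They are proved in Section 2. Section 3 contains the theorems and Section 4 the applications.

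## 2. KNOWN RESULTS AND SOME LEMMAS

We usually drop the index $n$, and write $U_i=U_{n,i}$. A bar refers to the upper half of the sample. Put

$$\bar G(u)=-G(1-u),\qquad g(u)=uG'(u),\qquad \bar g(u)=u\bar G'(u).$$

**Definition 2.1.** A function $G\in C^1(0,1)$ with $G'>0$ is *$\kappa$-regular* if, on $(-\infty,\log\frac34]$, each of $\ell(y)=\log g(e^y)$ and $\bar\ell(y)=\log\bar g(e^y)$ is the primitive of a right-continuous function that is bounded in modulus by $\kappa$ and has variation at most $\kappa$ on every interval of length one.

Two classes of examples have $G=F^{-1}$, where $F$ has density $f$.

- Let $f$ be positive and $C^2$ on an open interval carrying $F$, with $F(1-F)f'/f^2$ and $F^2(1-F)^2f''/f^3$ bounded. Then $\ell$ and $\bar\ell$ have bounded first and second derivatives. This covers the Student, Pareto, lognormal, Weibull, gamma and beta laws.
- Every log-concave $f$ gives a $\kappa$-regular $G$ with an absolute $\kappa$. Indeed, $I=1/G'$ is concave [5], so $-I(u)/(1-u)\le I'(u)\le I(u)/u$. Hence $\ell'(\log v)=1-vI'(v)/I(v)$ is bounded. For $v\in[u/e,u]$, the factors $I'(v)$ and $v/I(v)$ are monotone and are $O(I(u)/u)$ and $O(u/I(u))$, respectively. This bounds the variation.

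From now on $G$ is $\kappa$-regular. It may depend on $n$, but $\kappa$ does not. Unless stated otherwise, constants in $\lesssim$ depend only on $\kappa$. Let $K(y)=G(e^y)$ for $y\le\log\frac34$, so that $K'=e^\ell$. Extend $K$ to $\mathbb R$ by keeping $\ell'$ constant beyond $\log\frac34$. Then

$$e^{-\kappa|s|}\le K'(y+s)/K'(y)\le e^{\kappa|s|}. \tag{2.1}$$

Let $k=\lfloor N/2\rfloor$, $\bar k=N-k$ and $\bar U_i=1-U_{N-i}$. Given $U_k$, the two halves of the sample are independent. By Rényi's representation we may therefore take

$$U_i=\exp\Big(-\sum_{j=i}^n\frac{\xi_j}j\Big)\quad(i\le k),\qquad \bar U_i=(1-U_k)\exp\Big(-\sum_{j=i}^{\bar k-1}\frac{\bar\xi_j}j\Big)\quad(i\le\bar k), \tag{2.2}$$

where all $\xi_j,\bar\xi_j$ are independent standard exponentials. For $j\le k$ put $g_j=g(p_j)$ and

$$S_j=\sum_{i\le j}c_i,\qquad A_j=\sum_{i\le j}c_ig_i,\qquad Z_j=\log\frac{U_j}{p_j},\qquad V_j=\frac{G(U_j)-G(p_j)}{g_j}.$$

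For $j\le\bar k$, define the barred quantities in the same way from $\bar G$, $\bar U_i$ and $\bar c_i$, where $\bar c_i=-c_{N-i}$ for $i<\bar k$ and $\bar c_{\bar k}=0$. Summation by parts and (2.1) give

$$|A_j|\lesssim|S_j|g_j+\sum_{i<j}|S_i|g_i/i. \tag{2.3}$$

Let $D=A_k-(k/\bar k)\bar A_{\bar k}$. Since $\bar V_{\bar k}=-(k/\bar k)V_k$, summation by parts also gives

$$T-\mu=\sum_{j<k}A_j(V_j-V_{j+1})+\sum_{j<\bar k}\bar A_j(\bar V_j-\bar V_{j+1})+DV_k. \tag{2.4}$$

For $1\le j\le n$ define

$$a_j=\begin{cases}A_j/j,&j<k,\\ D/j,&j\ge k,\end{cases}\qquad \bar a_j=\begin{cases}\bar A_j/j,&j<\bar k,\\ 0,&j\ge\bar k,\end{cases}\qquad \alpha_j=(a_j^2+\bar a_j^2)^{1/2}.$$

Then

$$\sigma^2=\sum_{j=1}^n\frac j{j+1}\,\alpha_j^2. \tag{2.5}$$

To see this, let $B$ be a Brownian bridge. Identity (2.4) remains true with $N^{-1/2}\sum c_iG'(p_i)B(p_i)$ on the left, if we take $V_j=B(p_j)/(p_j\sqrt N)$ and $\bar V_j=-B(1-p_j)/(p_j\sqrt N)$. The terms on the right are then uncorrelated. The $j$th differences have variance $1/(j(j+1))$, and $V_k$ has variance $\sum_{j=k}^n1/(j(j+1))$.

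For $m\le k$ we separate the extreme ranks from the others by setting

$$E_m=\sum_{j<m}A_j(V_j-V_{j+1}),\qquad L_m=-\sum_{j\ge m}\big[a_j(\xi_j-1)+\bar a_j(\bar\xi_j-1)\big],$$

$$\rho_m=T-\mu-E_m-\bar E_m-L_m,\qquad \zeta_m=|Z_m|+|\bar Z_m|.$$

The extreme ranks are measured by $\Omega_m(t)=\omega_m(t)+\bar\omega_m(t)$, where

$$\omega_m(t)=\max\Big\{\sum_{j<m}|S_j|\big(G(u_{j+1})-G(u_j)\big):\ 0<u_1\le\dots\le u_m=p_m,\ \sum_{i<m}\log\frac{p_m}{u_i}\le t\Big\}. \tag{2.6}$$

We shall use the Chernoff bound

$$\mathbb P\Big(\sum_{j<m}\xi_j>4t\Big)\le2^me^{-2t}\le e^{-t}\qquad(t\ge m) \tag{2.7}$$

and two known results on a vector $\xi$ of independent standard exponentials. Their constants are absolute.

**Lemma 2.1.** (Talagrand [21]; Bobkov and Ledoux [6]) If $f$ is Lipschitz, with $|\nabla f|\le u$ and $\max_i|\partial_if|\le v$ almost everywhere, then for $t>0$,

$$\mathbb P\big(f(\xi)>\mathbb Ef(\xi)+C(u\sqrt t+vt)\big)\le e^{-t}.$$

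**Lemma 2.2.** (Saulis and Statulevičius [20, Lemma 2.3]) Let $\sum\theta_j^2=1$ and $\max|\theta_j|\le\varepsilon\le c$, and let $\Phi$ be the standard normal distribution function. For $-1\le x\le c/\varepsilon$,

$$\Big|\log\frac{\mathbb P(\sum\theta_j(\xi_j-1)>x)}{1-\Phi(x)}\Big|\le C\varepsilon(1+|x|^3).$$

The cited cumulant lemma applies because the cumulant of order $q\ge3$ is at most $(q-1)!\,\varepsilon^{q-2}$ in modulus.

**Lemma 2.3.** There are absolute constants $c_0\in(0,\frac14)$ and $C$ with the following property. Let $R\ge1$, $2\le m\le k$ and $1\le t\le\min(Rm,c_0n)$. Let $\Delta>0$ satisfy $\Delta\ge\max_{j\ge m}\alpha_j$. Outside an event of probability at most $Ce^{-t}$, we have $\frac14\le U_k\le\frac34$, $\zeta_m\lesssim1$ and

$$|\rho_m|\lesssim(t/m)^{1/4}(\sigma\sqrt t+\Delta t), \tag{2.8}$$

$$|\rho_m|\lesssim\Delta(t+\Lambda),\qquad \Lambda=\log(2+\sigma/\Delta). \tag{2.9}$$

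Here and in the proof, constants in $\lesssim$ may also depend on $R$.

*Proof.* *Step 1: a maximal inequality.* For $l\ge0$ with $m_l=2^lm\le k$, put

$$I_l=\{j<k:m_l\le j<2m_l\},\qquad M_l=\max_{m_l\le j\le k}|Z_j|,\qquad Y_l=1+m_lM_l^2.$$

We claim that for fixed $w_l\ge0$ with maximum $w$, with probability at least $1-e^{-t}$,

$$\sum_lw_lY_l\lesssim\sum_lw_l+tw. \tag{2.10}$$

Let $Z_j^\circ=-\sum_{i\ge j}(\xi_i-1)/i$, so that $|Z_j-Z_j^\circ|\le1/j$. It suffices to bound $f(\xi-1)^2$, where $f$ is the seminorm given by

$$f(v)^2=\sum_lw_lm_l\max_{j\ge m_l}\Big|\sum_{i\ge j}v_i/i\Big|^2.$$

Doob's inequality gives $\mathbb Ef(\xi-1)^2\le8\sum w_l$. The dual Hardy inequality gives

$$f(v)^2\le2w\sum_j\Big(\sum_{i\ge j}|v_i|/i\Big)^2\le8w|v|^2.$$

On a coordinate vector, $f^2\le2w/m$. Since $t\le Rm$, Lemma 2.1 proves (2.10), with a constant independent of $\kappa$.

Taking only $w_0$ nonzero gives $M_0\le\varepsilon:=C_R\sqrt{t/m}\lesssim1$. The same bound with $m=k$ and $R=1$ gives $Z_k^2\le Ct/n$, so $U_k\le\frac34$ if $c_0$ is small. We work on these events, and discard a bounded number of further events of probability at most $2e^{-t}$.

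*Step 2: expansion.* Put $y_j=\log p_j$ and

$$\varphi(y,z)=\int_0^z\big(e^{\ell(y+s)-\ell(y)}-1\big)\,ds.$$

Then $V_j=Z_j+\varphi(y_j,Z_j)$ and $j(Z_{j+1}-Z_j)=\xi_j-1+O(1/j)$. Let $\nu$ be the variation measure of $\ell'$. For $|z|\le\varepsilon$,

$$|\partial_z\varphi|\lesssim|z|,\qquad|\partial_z^2\varphi|\lesssim1,\qquad|\partial_y\varphi|\lesssim|z|\,\nu[y-|z|,y+|z|]$$

almost everywhere. Put $h_j=\partial_z\varphi(y_j,Z_{j+1})$. Changing first $z$ and then $y$, we obtain for $j\in I_l$

$$A_j(V_j-V_{j+1})=-a_j(1+h_j)(\xi_j-1)+O\Big(|a_j|\frac{1+(\xi_j-1)^2}j+|a_j|m_lM_ld_j\Big),$$

where $d_j=\int_{y_j}^{y_{j+1}}\nu[y-M_l,y+M_l]\,dy$. We have $d_j\lesssim1/m_l$, and Fubini's theorem gives $\sum_{I_l}d_j\lesssim M_l$. By (2.5) and the Cauchy–Schwarz inequality,

$$\sum_{j\in I_l}|a_j|d_j\lesssim\min\{\Delta M_l,\ \sigma(M_l/m_l)^{1/2}\}.$$

Thus the indices $m\le j<k$ of the lower half contribute $O(|J_1|+J_2+J_3)$ to $\rho_m$, where

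$$J_1=\sum_{m\le j<k}a_jh_j(\xi_j-1),\qquad J_2=\sum_{m\le j<k}|a_j|\frac{1+(\xi_j-1)^2}j,$$

$$J_3=\sum_l\min\{\Delta Y_l,\ \sigma m_l^{-1/4}Y_l^{3/4}\}.$$

*Step 3: each sum obeys both bounds.* Use $Y_l^{3/4}\le t^{-1/4}(t+Y_l)$ and (2.10) with $w_l=\sigma(m_lt)^{-1/4}$. This gives $J_3\lesssim(t/m)^{1/4}\sigma\sqrt t$. A second use of (2.10) gives

$$J_3\le J:=\sum_l\min\{\Delta,\sigma m_l^{-1/4}\}Y_l\lesssim\Delta(t+\Lambda).$$

The seminorm $(\sum_{m\le j<k}|a_j|v_j^2/j)^{1/2}$ is $\sqrt{\Delta/m}$-Lipschitz. By Lemma 2.1,

$$J_2\lesssim\sum_{j\ge m}\frac{|a_j|}j+\frac{\Delta t^2}m\lesssim\min\Big\{\frac\sigma{\sqrt m},\Delta\Lambda\Big\}+\frac{\Delta t^2}m.$$

For the bound $\Delta\Lambda$, split the sum at $j=1+\sigma^2/\Delta^2$ and apply Cauchy–Schwarz to the second part.

In $J_1$ replace $h_j$ by $h_j\mathbf 1\{|Z_{j+1}|\le\varepsilon\}$, which changes nothing on our event. Then $h_j$ depends only on $\xi_{j+1},\dots,\xi_n$, and $|a_jh_j|\le\beta$ for a constant $\beta\lesssim\varepsilon\Delta$. We have $\log\mathbb Ee^{s(\xi_j-1)}\le s^2$ for $|s|\le\frac12$. For fixed $0<\lambda\le1/(2\beta)$, successive conditioning and Markov's inequality therefore give

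$$|J_1|\le\lambda\sum a_j^2h_j^2+t/\lambda$$

with probability at least $1-2e^{-t}$. Since $\sum a_j^2h_j^2\lesssim\varepsilon^2\sigma^2$, the choice $1/\lambda=2\beta+\varepsilon\sigma/\sqrt t$ yields $|J_1|\lesssim\varepsilon(\sigma\sqrt t+\Delta t)$. Also,

$$\sum a_j^2h_j^2\lesssim\sum_lM_l^2\min\{\Delta^2m_l,\sigma^2\}\le\Delta J.$$

So the choice $1/\lambda=2\beta+\Delta$ yields $|J_1|\lesssim J+\Delta t$.

*Step 4: the other terms.* The vector $(\bar U_i)_{i\le\bar k}$ has the law of the first $\bar k$ uniform order statistics, and $p_{\bar k}\le\frac23$. Hence Steps 1–3 apply to the upper half as well. The remaining part of $\rho_m$ is

$$D(V_k-Z_k^\circ)=O\big(|D|(Z_k^2+1/k)\big)=O(|D|t/n).$$

Since $|D|/n\lesssim\min(\Delta,\sigma/\sqrt n)$, it also obeys both bounds. □

To treat the extreme ranks, let $x\in[0,\infty)^{m-1}$ and $z\in\mathbb R$, and put

$$y_i(x,z)=\log p_m+z-\sum_{j=i}^{m-1}\frac{x_j}j,\qquad H_m(x,z)=\sum_{j<m}S_j\big(K(y_{j+1}(x,z))-K(y_j(x,z))\big).$$

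We call $[y_j(x,z),y_{j+1}(x,z)]$ the $j$th gap. Let $H_m^*(x)$ be $H_m(x,0)$ with $|S_j|$ in place of $S_j$. Then $\omega_m(t)$ is the maximum of $H_m^*$ over $\sum x_j\le t$. Finally, put

$$x_j^\circ=j\log(1+1/j)\le1,\qquad W_m=H_m(x^\circ,0)-H_m(\xi,0).$$

The variable $W_m$ depends only on $\xi_1,\dots,\xi_{m-1}$.

**Lemma 2.4.** Let $2\le m\le k$, $t\ge m$ and $\omega=\omega_m(t)$.

(i) $|A_{m-1}|\lesssim\omega$.

(ii) If $\sum_{j<m}\xi_j\le t$ and $U_m\le\frac34$, then $|W_m|\le2\omega$ and $|E_m-W_m|\lesssim|Z_m|e^{\kappa|Z_m|}\omega$.

(iii) There are $\varepsilon_0,C_0>0$, depending only on $\kappa$, such that

$$\mathbb P\big(|H_m(\xi,z)-w|\ge\omega/8\big)\ge e^{-C_0t}\qquad\text{for all }|z|\le\varepsilon_0,\ w\in\mathbb R.$$

The same statements hold for the upper half.

*Proof.* Let $\gamma=\sum_{j<m}S_j(g_{j+1}-g_j)$. Since $|K''|\le\kappa K'$, we have $|\gamma|\le\kappa H_m^*(x^\circ)\le\kappa\omega$. Summation by parts gives $A_{m-1}=S_{m-1}g_m-\gamma$ and, when $U_m\le\frac34$,

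$$E_m=H_m(x^\circ,0)-H_m(\xi,Z_m)+\gamma V_m. \tag{2.11}$$

Together with (2.1), this proves (ii).

Take $x_j=t$ and all other coordinates zero. The $j$th gap then has length $t/j\ge1$, so (2.1) shows that

$$|S_j|K'(y)\le e^\kappa\omega\qquad\text{whenever }\log p_m-t/j\le y\le\log p_m. \tag{2.12}$$

The case $j=m-1$, $y=\log p_m$ proves (i).

For (iii), let $x$ attain the maximum $\omega$. After changing all signs if necessary, the indices with $S_j>0$ contribute at least $\omega/2$. Merge each gap with $S_j\le0$ into the nearest gap of smaller index $j'$ with $S_{j'}>0$, and delete it if there is no such $j'$. This does not increase $\sum x_j$, and each gap with $S_j>0$ contains its former interval. We obtain $x^*$ with $\sum x_j^*\le t$ and $H_m(x^*,0)\ge\omega/2$.

Let $x'$ be $0$ or $x^*$. Suppose that $0\le v_j\le\varepsilon_0j/m$ and $|z|\le\varepsilon_0\le1$. Passing from $(x',0)$ to $(x'+v,z)$ translates each gap by at most $2\varepsilon_0$ and lengthens it by at most $\varepsilon_0/m$. The point $y_j(x',0)$ lies in the interval in (2.12). Hence

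$$|H_m(x'+v,z)-H_m(x',0)|\lesssim\varepsilon_0H_m^*(x')+\frac{\varepsilon_0}m\sum_{j<m}|S_j|K'(y_j(x',0))\lesssim\varepsilon_0\omega.$$

For small $\varepsilon_0$, it follows that $H_m\le\omega/8$ on the box based at $0$ and $H_m\ge3\omega/8$ on the box based at $x^*$. So $|H_m-w|\ge\omega/8$ throughout one of the boxes. Each box has probability at least

$$e^{-t}\prod_{j<m}\frac{\varepsilon_0j}{2m}\ge e^{-t}\Big(\frac{\varepsilon_0}{2e}\Big)^m.\qquad\square$$

## 3. MODERATE DEVIATION PRINCIPLES FOR ARBITRARY COEFFICIENTS

Put $m_n=\lceil b_n^2\rceil$ and consider three deterministic conditions:

$$\sum_{j\le Mb_n^2}\alpha_j^2=o(\sigma_n^2)\quad\text{for every }M\ge1, \tag{H0}$$

$$b_n\max_{j\ge m_n}\alpha_j=o(\sigma_n), \tag{H1}$$

$$\Omega_{m_n}(Mm_n)=o(b_n\sigma_n)\quad\text{for every }M\ge1. \tag{H2}$$

By (2.5), condition (H0) says that the extreme ranks carry a negligible part of the variance. Condition (H1) limits the influence of one inner spacing, and (H2) limits the joint influence of the extreme observations.

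**Theorem 3.1.** Let $G=G_n$ be $\kappa$-regular, and let the coefficients be arbitrary.

(a) Conditions (H0), (H1) and (H2) imply (1.1). The same limit then holds for each of the two tails separately.

(b) Under (H0), relation (1.1) holds if and only if (H1) and (H2) hold.

(c) Suppose that there are $c>0$ and $\theta\in[0,\frac12)$, independent of $n$, such that each of $g$ and $\bar g$ satisfies one of the conditions

$$g(v)\ge c\,(1+\log(u/v))^{-\theta}g(u)\qquad\text{for all }0<v\le u\le\tfrac12, \tag{3.1}$$

$$g(u)\ge c\,(u/v)^{1-\theta}g(v)\qquad\text{for all }0<v\le u\le\tfrac12. \tag{3.2}$$

Then (1.1) holds if and only if (H0), (H1) and (H2) all hold.

Part (c) covers the uniform, exponential, logistic, Laplace, Pareto and Student laws. The normal law is covered by (a) and (b), but not by (c).

*Proof of (a).* Fix $\tau\ge1$. Apply (2.9) with $m=m_n$, $t=\tau b^2$, $R=\tau$ and $\Delta=\max_{j\ge m}\alpha_j$. Since $\Delta\Lambda\le\Delta+\sigma$, the resulting bound is $o(b\sigma)$ by (H1). By (2.7), Lemma 2.4(ii) and (H2), we also have $|E_m|+|\bar E_m|=o(b\sigma)$ outside an event of probability at most $Ce^{-\tau b^2}$. As $\tau$ is arbitrary,

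$$b^{-2}\log\mathbb P(|T-\mu-L_m|>\eta b\sigma)\to-\infty\qquad\text{for every }\eta>0.$$

By (H0) and (2.5), $\operatorname{Var}L_m\sim\sigma^2$. Lemma 2.2 and (H1) give $b^{-2}\log\mathbb P(\pm L_m>rb\sigma)\to-r^2/2$, and (a) follows.

*Proof of (b).* Sufficiency is (a), so assume (1.1). All the arguments below apply along subsequences. Condition (H0) is used only in Step 4.

By (2.2) and Chebyshev's inequality, $\zeta_m\to0$ in probability as $m\to\infty$. This remains true under product measures for which the $\xi_j,\bar\xi_j$ have bounded variances and

$$\sum_j\big(|\mathbb E\xi_j-1|+|\mathbb E\bar\xi_j-1|\big)/j\to0. \tag{3.3}$$

*Step 1: an a priori bound.* Let $m_n\le m\le t=O(b^2)$. Condition on all variables other than $\xi_1,\dots,\xi_{m-1}$. By (2.11) and Lemma 2.4(iii), for large $n$,

$$\mathbb P\big(|T-\mu|\ge\omega_m(t)/8\big)\ge\tfrac12e^{-C_0t}.$$

The same holds for $\bar\omega_m(t)$. Comparison with (1.1) shows that

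$$\Omega_m(t)\lesssim\sigma\sqrt t\qquad\text{for large }n, \tag{3.4}$$

with a constant depending only on $\kappa$. In particular, Lemma 2.4(i) gives $\alpha_j=O(\sigma/b)$ whenever $m_n\le j=O(b^2)$.

*Step 2: decoupling.* Put $\Delta=\sigma/b+\max_{j\ge m_n}\alpha_j$ and $s=b^2\Delta\ge b\sigma$. Fix $\tau\ge1$ and $\eta>0$. Let $q$ be a sufficiently large fixed integer, $m=qm_n$ and $W=W_m+\bar W_m$. For every sequence $\varepsilon_n\to0$ and all large $n$,

$$\mathbb P\big(|T-\mu-L_m-W|>\eta s,\ \zeta_m\le\varepsilon_n\big)\le Ce^{-\tau b^2}. \tag{3.5}$$

Indeed, with $t=\tau b^2\le m$, the bound (2.8) is at most $C\tau^{5/4}q^{-1/4}s\le\eta s/2$. By (2.7), Lemma 2.4(ii) and (3.4), the remaining error is $O(\varepsilon_n\Omega_m(4m))=o(b\sigma)$. Note that $W$ is independent of $(L_m,\zeta_m)$.

*Step 3: $\alpha_j=o(\sigma/b)$ whenever $j/b^2\to\infty$.* Suppose not. Along a subsequence we may assume that $j/b^2\to\infty$ and $\alpha_j/\Delta$ is bounded below. This is clear if $b\Delta/\sigma$ is bounded. If $b\Delta/\sigma\to\infty$, take the index that maximizes $\alpha_j$ over $j\ge m_n$; it satisfies $j/b^2\to\infty$ by Step 1. Say $|a_j|\ge c\Delta$, the case of $\bar a_j$ being the same.

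Use (3.5) with $\eta=1$ and with $\tau+1$ in place of $\tau$. Both $T-\mu$ and $L_m$ are $o(b\sigma)$ in probability, so $\mathbb P(|W|\le2s)\to1$.

Now condition on $\xi_j>\tau b^2$, an event of probability $e^{-\tau b^2}$. In law, this adds $\tau b^2$ to $\xi_j$. It leaves $W$ unchanged, shifts $L_m$ by at least $c\tau s$ in modulus, and respects (3.3). Taking $\varepsilon_n\to0$ slowly enough, we obtain

$$\mathbb P\big(|T-\mu|>(c\tau-5)s\big)\ge\tfrac12e^{-\tau b^2}-Ce^{-(\tau+1)b^2}.$$

Then (1.1) forces $(c\tau-5)^2\le2\tau$ for all large $\tau$, which is false.

Steps 1 and 3 together show that $s=O(b\sigma)$.

*Step 4: $\Omega_{m'}(Mm')=o(b\sigma)$ whenever $m_n\le m'=O(b^2)$ and $M\ge1$.* Suppose, say, that $\omega_{m'}(Mm')\ge cb\sigma$ along a subsequence. Let $m=qm_n\ge m'$. The variable $W$ depends on $(\xi_j)_{j<m'}$ only through the term $-H_{m'}(\xi,Z_{m'}-Z_m)$, and $Z_{m'}-Z_m\to0$ in probability. By Lemma 2.4(iii), there are signs $e_n$ such that, for large $n$,

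$$\mathbb P(e_nW\ge cb\sigma/8)\ge e^{-C_1b^2}, \tag{3.6}$$

where $C_1$ does not depend on $q$.

Fix $r>0$. Choose $\tau=r^2/2+C_1+1$, then $\eta$ with $\eta s\le cb\sigma/32$, and then $q$ so that (3.5) holds.

By (H0), there are integers $m^*$ with $m^*/b^2\to\infty$ and $\sum_{j<m^*}\alpha_j^2=o(\sigma^2)$. Let $\lambda=e_nrb/\sigma$. Step 3 gives $|\lambda|\max_{j\ge m^*}\alpha_j\to0$, so we may define

$$\frac{d\mathbb Q}{d\mathbb P}=\frac{\exp(\lambda L_{m^*})}{\mathbb E\exp(\lambda L_{m^*})}.$$

Under $\mathbb Q$ the variables remain independent and exponential. For $j\ge m^*$ their means become $(1+\lambda a_j)^{-1}$ and $(1+\lambda\bar a_j)^{-1}$. By Cauchy–Schwarz, the sum in (3.3) is $O(b/\sqrt{m^*})\to0$. Moreover,

$$\mathbb E_{\mathbb Q}L_m=\mathbb E_{\mathbb Q}L_{m^*}\sim\lambda\sigma^2,\qquad \operatorname{Var}_{\mathbb Q}L_m=O(\sigma^2),\qquad\log\mathbb Ee^{\lambda L_{m^*}}\sim\lambda^2\sigma^2/2.$$

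Thus, in $\mathbb Q$-probability,

$$\frac{e_nL_m}{b\sigma}\to r,\qquad\zeta_m\to0,\qquad\frac1{b^2}\log\frac{d\mathbb Q}{d\mathbb P}\to\frac{r^2}2.$$

For a suitable $\varepsilon_n\to0$ it follows that

$$\mathbb P\big(e_nL_m\ge(r-\varepsilon_n)b\sigma,\ \zeta_m\le\varepsilon_n\big)\ge e^{-(r^2/2+o(1))b^2}.$$

This event is independent of the event in (3.6). By (3.5),

$$\mathbb P\big(|T-\mu|>(r+c/16)b\sigma\big)\ge e^{-(r^2/2+C_1+o(1))b^2}.$$

Now (1.1) gives $(r+c/16)^2\le r^2+2C_1$ for every $r>0$, a contradiction.

Taking $m'=m_n$ in Step 4 gives (H2). Step 4 and Lemma 2.4(i) also give $\alpha_j=o(\sigma/b)$ when $m_n\le j=O(b^2)$. Together with Step 3, applied along subsequences to the maximizing index, this gives (H1).

*Proof of (c).* It remains to derive (H0) from (1.1). Fix $M\ge1$ and an integer $q\ge2$. Put $m=\lceil Mb^2\rceil+1$ and $t=qm$. For $j<m$ write $w=t/j$.

If (3.1) holds, take $x_j=t$ and the other coordinates zero. Since $w/2\ge\log(m/j)$,

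$$\omega_m(t)\ge|S_j|\int_{w/2}^wg(p_me^{-y})\,dy\ge c'|S_j|g_jw^{1-\theta}.$$

If (3.2) holds, then (2.12) with $t$ in place of $m$ gives

$$\omega_t(t)\ge e^{-\kappa}|S_j|g(p_t)\ge c'|S_j|g_jw^{1-\theta}.$$

In both cases (3.4) yields $|S_j|g_j\le C\sigma\sqrt t\,(j/t)^{1-\theta}$ for all $j<m$ and large $n$, with $C$ independent of $q$. By (2.3), $|a_j|\le C\sigma t^{\theta-1/2}j^{-\theta}$. The same bound holds for $\bar a_j$. Hence

$$\limsup_{n\to\infty}\sigma^{-2}\sum_{j<m}\alpha_j^2\le Cq^{2\theta-1}.$$

Letting $q\to\infty$ proves (H0). □

**Remark 3.1.** Condition (H0) cannot simply be omitted from (b). Let $m=m_n$, $\psi(y)=\operatorname{sgn}(y)\sqrt{2(e^y-1-y)}$ and $G_n(u)=\psi(\log(u/p_m))$. These functions are regular with a common $\kappa$. For $T_n=G_n(U_{n,m})$ we have $\mu_n=0$ and $b_n\sigma_n\to1$. The beta density shows that $\log(U_{n,m}/p_m)$ satisfies a large deviation principle with speed $m$ and rate $e^y-1-y$, so (1.1) holds. But $a_m=1/m$, so (H1) fails.

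For log-concave parents, a single quantity suffices to verify the principle and to control the relative error. Put

$$\delta=\frac1{N\sigma}\max\Big\{\max_{j\le k}|S_j|G'(p_j),\ \max_{j\le\bar k}|\bar S_j|\bar G'(p_j)\Big\}.$$

**Theorem 3.2.** There are absolute constants $c,C>0$ with the following property. Let $G=F^{-1}$, where $F$ has a log-concave density. If $\delta\le c$ and $0\le x\le c/\delta$, then

$$\Big|\log\frac{\mathbb P(\pm(T_n-\mu_n)>x\sigma_n)}{1-\Phi(x)}\Big|\le C\delta(1+x)\Big(x^2+\log\frac1\delta\Big). \tag{3.7}$$

The same bound holds with $\mathbb ET_n$ in place of $\mu_n$. In particular, if $b_n\delta_n\to0$, then (1.1) holds with either centering.

*Proof.* By (2.3), $\max_j\alpha_j\le\Delta:=C\delta\sigma$. Then (2.5) gives $n\delta^2\gtrsim1$.

Concavity of $1/G'$ gives $G'(u)/G'(p_j)\le p_j/u+2$ for $u\le\frac12$. Therefore

$$|S_j|\big(G(u_{j+1})-G(u_j)\big)\le\delta\sigma\Big(j\log\frac{u_{j+1}}{u_j}+2N(u_{j+1}-u_j)\Big).$$

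Summing over both halves, we get $\Omega_m(t)\le2\delta\sigma(t+2m)$.

Take $t=x^2+2\log(1/\delta)$ and $m=\lceil t\rceil$. For small $c$ we have $2\le t\le c_0n$. Apply (2.9), Lemma 2.4(ii) and (2.7), noting that

$$|L_1-L_m|\le\Delta\sum_{j<m}(\xi_j+\bar\xi_j+2).$$

This gives

$$\mathbb P\big(|T-\mu-L_1|>C\delta\sigma t\big)\le Ce^{-t}=C\delta^2e^{-x^2}. \tag{3.8}$$

Let $s^2=\operatorname{Var}L_1$. Then $s^2-\sigma^2=\sum\alpha_j^2/(j+1)\lesssim\delta\sigma^2$. Up to the error in (3.8), $\mathbb P(T-\mu>x\sigma)$ therefore lies between the two probabilities $\mathbb P(L_1>s(x\pm C'\delta t))$. For small $c$ we have $C'\delta t\le(1+x)/2$. By Lemma 2.2 and the bound $|(\log(1-\Phi))'(y)|\lesssim1+|y|$, both probabilities equal

$$(1-\Phi(x))\exp\{O(\delta(1+x)t)\}.$$

For small $c$ this is $\gtrsim e^{-x^2}$, so (3.8) contributes a relative error $O(\delta^2)$. This proves (3.7) for the upper tail, and the lower tail is treated in the same way.

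The ordered sample has a log-concave density, so $T$ has a log-concave law. Relation (3.8) with $x=0$ gives $\mathbb P(|T-\mu|\le C\sigma)\ge\frac23$. Borell's lemma [7] implies that a log-concave variable $Y$ with $\mathbb P(|Y|\le a)\ge\frac23$ satisfies $\mathbb EY^2\lesssim a^2$. Hence $\mathbb E(T-\mu)^2\lesssim\sigma^2$. Applying Cauchy–Schwarz on the exceptional event in (3.8), again with $x=0$, we find

$$|\mathbb ET-\mu|\le\mathbb E|T-\mu-L_1|\lesssim\delta\sigma\log(1/\delta).$$

So (3.8), and therefore (3.7), also holds with $\mathbb ET$ in place of $\mu$. □

For the uniform parent the criterion can be written in the notation of [16].

**Theorem 3.3.** Let $G(u)=u$. Put $B_j=\sum_{i\ge j}c_{n,i}$, with $B_{n+1}=0$, so that $\mu_n=\mathbb ET_n=N^{-1}\sum_{j\le N}B_j$. Then (1.1) holds if and only if

$$\frac{b_n\max_{j\le n+1}|B_j-\mu_n|}{\big(\sum_{j\le n+1}(B_j-\mu_n)^2\big)^{1/2}}\to0. \tag{3.9}$$

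*Proof.* The denominator in (3.9) equals $N\sigma$. Each $S_j$ and each $\bar S_j$ is a difference of two of the $B_i$. Thus (3.9) implies $b\delta\to0$, and Theorem 3.2 applies.

Conversely, $T-\mu$ has the law of $\sum_i(B_i-\mu)\eta_i/\sum_i\eta_i$, where $\eta_1,\dots,\eta_N$ are independent standard exponentials. Suppose that $|B_j-\mu|\ge cN\sigma/b$ along a subsequence. Given $\eta_j>\tau b^2$, the numerator is $(B_j-\mu)\tau b^2+O_{\mathbb P}(N\sigma)$ and the denominator is $N(1+o_{\mathbb P}(1))$. Hence, for large $n$,

$$\mathbb P(|T-\mu|>c\tau b\sigma/2)\ge\tfrac12e^{-\tau b^2}.$$

For large $\tau$ this contradicts (1.1). □

Theorem 3.1 of [16] is the sufficiency part when $n\sigma_n^2$ has a positive finite limit. The maximum in its hypothesis has to include $j=n+1$, as it does in the proof given there.

## 4. TWO APPLICATIONS

In this section $G$ is a fixed regular function and $m=m_n$. Implied constants may depend on $G$, on $M$ and on the constants in the hypotheses.

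### 4.1. Trimmed means under polynomial tails

Sufficient conditions for Gaussian tail approximations of trimmed means are given in [12, 18]. For the principle (1.1), Theorem 3.1 yields the exact range, including when the variance is infinite.

**Proposition 4.1.** Suppose that $g(u)\asymp\bar g(u)\asymp u^{-\gamma}$ on $(0,\frac34]$ with $\gamma>0$, as for the Student law with $1/\gamma$ degrees of freedom. Let $1\le d=d_n=o(n)$ and $T_n=n^{-1}\sum_{i=d}^{N-d}G(U_{n,i})$. Then (1.1) holds if and only if

$$b_n^2=\begin{cases}o\big(d\log(n/d)\big),&\gamma<\frac12,\\ o\big(d\log\log(n/d)\big),&\gamma=\frac12,\\ o(d),&\gamma>\frac12.\end{cases}$$

*Proof.* Condition (3.1) holds, so Theorem 3.1(c) applies. Put

$$\beta=n^{-1}p_d^{-\gamma},\qquad\lambda=\int_1^{n/d}y^{-2\gamma}\,dy,\qquad v=m/d.$$

The stated condition is equivalent to $v=o(\log(2+\lambda))$.

We have $\alpha_j=0$ for $j<d$ and $\alpha_j\lesssim\beta(d/j)^{\min(\gamma,3/4)}$ for $j\ge d$. Also $a_j\gtrsim\beta(d/j)^\gamma$ for $2d\le j<k$. Hence $\sigma^2\asymp\beta^2d\lambda$ and $b\sigma\asymp\beta d\sqrt{v\lambda}$. The sum in (2.6) equals

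$$n^{-1}\sum_{d\le i<m}\big(G(p_m)-G(u_i)\big).$$

Suppose that $v=o(\log(2+\lambda))$. Then $v/\lambda\to0$, which gives (H0) and (H1). With $t=Mm$, the constraint in (2.6) forces $u_i\ge p_me^{-Mv}$ for $i\ge d$. Therefore

$$\Omega_m(Mm)/(b\sigma)\lesssim\sqrt{v/\lambda}\;e^{\gamma Mv}\to0,$$

which is (H2).

Conversely, suppose that $v\ge c\log(2+\lambda)$ along a subsequence. If $v$ is bounded, then $\lambda$ is bounded and $d=O(b^2)$. In that case $\sum_{2d\le j\le3d}a_j^2\gtrsim\sigma^2$, so (H0) fails. Otherwise we may assume that $v\to\infty$. Take $u_i=p_me^{-Mv/2}$ for $i\le2d$ and $u_i=p_m$ for the other indices. Then

$$\Omega_m(Mm)/(b\sigma)\gtrsim v^{-\gamma-1/2}\lambda^{-1/2}e^{\gamma Mv/2}.$$

Since $\lambda\le e^{v/c}$, this tends to infinity for large $M$, so (H2) fails. □

### 4.2. Gini and related statistics under Weibull type tails

**Proposition 4.2.** Suppose that $g(u)\asymp\bar g(u)\asymp(\log(1/u))^{\beta-1}$ on $(0,\frac34]$ with $\beta>1$. Suppose also that, for some $\theta\ge0$,

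$$|S_j|\lesssim p_j^{1+\theta},\qquad|\bar S_j|\lesssim p_j^{1+\theta},\qquad|c_{n,1}|\gtrsim n^{-1-\theta},\qquad n\sigma_n^2\gtrsim1.$$

Within the standing range $b_n=o(\sqrt n)$, relation (1.1) holds if and only if

$$b_n=o\big(n^{(2\theta+1)/(4\beta-2)}\big).$$

In particular, for the Gini mean difference it holds if and only if $b_n=o(n^{1/(4\beta-2)})$.

*Proof.* By (2.3), $\alpha_j\lesssim n^{-1}p_j^{-1/4}$. Thus $\sigma\asymp n^{-1/2}$, and (H0) and (H1) hold. By Theorem 3.1(b), it remains to examine (H2).

If $\sum x_j\le Mm$, the $j$th gap has length $x_j/j$ and lies within distance $Mm/j$ of $\log p_m$. Hence

$$H_m^*(x)\lesssim\sum_{j<m}p_j^{1+\theta}\frac{x_j}j\Big(\log^{\beta-1}\frac1{p_m}+\Big(\frac mj\Big)^{\beta-1}\Big)\lesssim p_m^{1+\theta}\log^{\beta-1}\frac1{p_m}+\frac{m^\beta}{n^{1+\theta}}.$$

The upper half obeys the same bound, and the first term on the right is $o(b\sigma)$. The choice $x=(m,0,\dots,0)$ gives $\Omega_m(m)\gtrsim m^\beta n^{-1-\theta}$. So (H2) is equivalent to $b^{2\beta-1}=o(n^{\theta+1/2})$, which is the stated condition.

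For the Gini mean difference, $c_i=2(2i-N)/(n(n-1))$. The three conditions on the coefficients hold with $\theta=0$. Since $c_i\le0$ for $i\le k$, we have $|A_j|\gtrsim1$ for $k/2\le j<k$, and (2.5) gives $n\sigma^2\gtrsim1$. □
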